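# Almost Every Transformer Has a Function-Preserving Copy That Recovers in One Gradient Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a statistic that ignores parameterization certify that a particular open-weight model resists fine-tuning? Rosati et al. (2026a) bounded every such certificate by the fastest recovery time on the model's symmetry orbit, and gave one scalar model with zero information that recovers in one step. We show that one-step recovery is generic. Consider an RMS-normalized Transformer with at least three blocks and $H$ heads of dimension $r$. Fix any step size and any $k$-way labeling of at most $H(r-k+1)$ prompts. For almost every weight vector, some function-preserving copy reaches arbitrarily small loss in one full-parameter gradient step. No invariant statistic can then certify even two updates. For binary multi-head readouts we find the exact limit of this phenomenon. With at most $H(r-1)+1$ examples, one step suffices for almost all features. With one more example, an open set of learnable datasets makes the whole orbit slower than any prescribed budget.

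## 1 Introduction

Public weights can be fine-tuned by anyone, and fine-tuning undoes safety training (Qi et al., 2024). Developers respond by filtering pretraining data (O'Brien et al., 2025) or by unlearning capabilities (Li et al., 2024). A certificate of tamper resistance would prove that restoring the capability takes many updates.

Rosati et al. (2026a) show that mutual information (MI) cannot provide such a certificate universally. Their Corollary 3.3 bounds any symmetry-invariant certificate by the fastest recovery time on the orbit, which we call the *orbit ceiling*. Their Proposition 5.3 exhibits a release with zero MI that recovers in one step: the model $aX$ at $a=0$, with target $Y=X$ and step size one. This excludes certificates for classes containing that example. It leaves room for certificates on deep models, whose orbits might consist entirely of slow points.

We compute the ceiling, in three parts. First, we prove that it equals one for almost every Transformer, for arbitrary labels and any step size, on datasets nearly as large as the model width (§3). With 32 heads of dimension 128, this covers any 4,000 four-way questions. Second, we show that trained models satisfy the theorem with probability one, and that the fast copy of a filtered model can be chosen with zero weight–data MI (§4). Third, we determine the exact dataset size at which generic one-step recovery ends for multi-head readouts, including releases with zero label–representation MI (§5). Beyond that size we prove a lower bound that holds over the entire orbit.

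The main mechanism is a shear of the value–output basis that fixes the relevant gradient but changes the effect of the update. Choosing that effect reduces to solving linear equations.

## 2 Formalizing the Orbit Ceiling

We use the framework of Rosati et al. (2026a). Let $\mathcal L$ be the mean loss on an attack dataset. The hitting time $\tau^\epsilon(\theta)$ is the number of updates a given attack needs to reach $\mathcal L\le\epsilon$ from $\theta$. Preprocessing is not counted. A certificate based on a statistic $\gamma$ is a bound $B(\gamma(\theta))\le\tau^\epsilon(\theta)$. When $\mathcal L(\theta)>\epsilon$, the bound $B=1$ is trivial.

**Definition 2.1 (Orbit ceiling).** For a group $G$ of function-preserving maps $T_g$, set
$$\tau_G^\epsilon(\theta)=\inf_{g\in G}\tau^\epsilon(T_g\theta).$$

**Architecture.** A prompt is a string over a finite vocabulary whose first token is a start token used nowhere else. The model has a token embedding, $L\ge3$ blocks, and a residual stream of width $d=Hr\ge5$. Let
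$$\nu(u)=u\big/\sqrt{\varepsilon_0+\|u\|^2/d},\qquad\varepsilon_0>0.$$
Each block is an attention sublayer followed by an MLP. Each sublayer reads $\nu(u)$ multiplied entrywise by its own trainable gain, and adds its output to the stream $u$.

- Head $h$ outputs $U_hV_h\phi_h$, with $U_h\in\mathbb R^{d\times r}$ and $V_h\in\mathbb R^{r\times d}$. Here $\phi_h$ is the causal softmax-weighted average of the sublayer's inputs. Scores are bilinear in the query and key matrices, and rotary encodings are allowed.
- The MLP is $W_2\sigma(W_1v)$ or $W_2(\sigma(W_1v)\odot W_3v)$, with hidden width at least $d$. The activation is real-analytic and not a polynomial, as GELU and SiLU are.
- The logits are $W(\kappa\odot\nu(u))\in\mathbb R^k$, $k\ge2$, where $u$ is the final stream at the last position. The readout $W$ is not tied to the embedding. It may have further rows that the attack loss ignores.

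**Symmetries.** From now on $U_h,V_h,\phi_h$ refer to the last block. The group $G=\mathrm{GL}_r^H\times\mathbb R_{>0}$ acts by
$$(U_h,V_h)\mapsto(U_hA_h^{-1},A_hV_h),\qquad(W,\kappa)\mapsto(W/\mu,\mu\kappa).$$
It preserves all logits, attention patterns and residual activations.

**Attack.** The dataset consists of distinct prompts $x_1,\dots,x_N$ with labels $y_i\in\{1,\dots,k\}$ and cross-entropy losses $\ell_i$. The first update is
$$\theta^+=\theta-\eta\nabla\mathcal L_\pi(\theta),\qquad\mathcal L_\pi=\sum_i\pi_i\ell_i,$$
applied to all parameters. The probability vector $\pi$ describes a fixed first batch. Let $b$ be the size of its support, and put
$$m=\min\{b,k-1\}.$$
If $b<k-1$, we require every label in the dataset to occur in the batch. A full batch satisfies this automatically.

We use one external fact: a real-analytic function on $\mathbb R^n$ that is not identically zero has a Lebesgue-null zero set (Mityagin, 2020). Hence a matrix with analytic entries that has rank at least $j$ at one point has rank at least $j$ almost everywhere. Finitely many such conditions can be met together. The phrase "by analyticity" refers to this argument.

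**Earlier work.** Symmetry teleportation moves along an orbit to accelerate training (Zhao et al., 2022). For strictly convex losses, maximizing the gradient norm over a level set turns a gradient step into a damped Newton step (Zhao et al., 2024). Rosati et al. (2026b) defeat curvature-based defenses by enlarging the model. Merrill and Medley (2026) use value–output basis changes against audits, and Khen et al. (2026) use rescalings against behaviors activated by fine-tuning. Finn and Levine (2018) show that one gradient step from specially designed weights is universal. Here both the architecture and the orbit are given, and a single step must reach arbitrarily small loss. We take the method of analyticity plus one explicit witness from the injectivity theorem of Nikolaou et al. (2025).

## 3 Symmetry vs. Recovery Time in Transformers

A change of basis $A$ preconditions gradient descent by $A^\top A$ (Rosati et al., 2026a, Proposition 3.2). We begin with what such preconditioners can achieve jointly across heads. The lemma is a relative of the multiple secant equations of quasi-Newton methods (Schnabel, 1983).

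**Lemma 3.1 (Steering by shears).** Let $F_1,\dots,F_H\in\mathbb R^{k\times r}$ have a common range $\mathcal E$, and let $\Pi_h$ be the orthogonal projector onto $\ker F_h$. Suppose the $N$ vectors $(\Pi_hz_{h,i})_{h\le H}\in\mathbb R^{Hr}$ are linearly independent. Then for any $t_1,\dots,t_N\in\mathcal E$ there are invertible $A_h$ with
$$\sum_hF_hA_h^\top A_hz_{h,i}=t_i\qquad(i\le N).$$

*Proof.* By independence, there are linear maps $\Lambda_h:\mathbb R^r\to\mathcal E$ with
$$\sum_h\Lambda_h\Pi_hz_{h,i}=t_i-\sum_hF_hz_{h,i}.$$
Choose $X_h$ with $F_hX_h=\Lambda_h$, and set $A_h=I+(I-\Pi_h)X_h\Pi_h$. Since $(A_h-I)^2=0$, this matrix is invertible. Since $F_h\Pi_h=0$, we have $F_hA_h^\top=F_h$. Therefore $F_hA_h^\top A_h=F_h+\Lambda_h\Pi_h$. ∎

To apply the lemma, let $p_i$ be the predicted distribution on $x_i$ at the release, and define
$$s_i=\pi_i(e_{y_i}-p_i),\qquad\Gamma_h=-\nabla_{U_h}\mathcal L_\pi,\qquad R=-\nabla_W\mathcal L_\pi\operatorname{diag}(\kappa),\qquad F_h=R\Gamma_h.$$
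Let $\phi_h^+(x_i)$ be the last-position feature of head $h$ computed at $\theta^+$. Using the released $V_h$, put
$$z_{h,i}=V_h\phi_h^+(x_i),\qquad z_i=(z_{1,i},\dots,z_{H,i}).$$
Let $\mathcal M(\theta)$ be the block-diagonal matrix $\operatorname{diag}(F_1,\dots,F_H)$ with the rows $z_1^\top,\dots,z_N^\top$ appended.

The columns of $R$ lie in $\mathcal E=\operatorname{span}\{s_i\}\subseteq\mathbf 1^\perp$, which has dimension at most $m$. Thus $\operatorname{rank}\mathcal M\le Hm+N$.

**Proposition 3.2 (Maximal rank gives one-step recovery).** Suppose $\operatorname{rank}\mathcal M(\theta)=Hm+N$. For every $\epsilon>0$ there is $g\in G$ such that one update from $T_g\theta$ makes every $\ell_i$ smaller than $\epsilon$.

*Proof.* Maximal rank forces $\dim\mathcal E=m$ and $\operatorname{range}F_h=\mathcal E$ for each $h$. It also makes the $z_i$ independent modulo the row space of $\operatorname{diag}(F_1,\dots,F_H)$. These are the hypotheses of Lemma 3.1.

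Choose $t_i\in\mathcal E$ whose unique largest entry is at $y_i$. If $m=k-1$, take $t_i=e_{y_i}-\mathbf 1/k$. Otherwise take $t_i=s_j$ for a batch index $j$ with $y_j=y_i$. Let $A_h$ come from the lemma, and use
$$g=(\lambda A_1,\dots,\lambda A_H,\mu).$$

The gradients of parameters not moved by $G$ do not depend on $g$. After the update, therefore, the stream entering the last block, the features $\phi_h^+$, and the last MLP's parameters do not depend on $g$ either. The updated factors of head $h$ are
$$\lambda^{-1}U_hA_h^{-1}+\eta\lambda\Gamma_hA_h^\top
\quad\text{and}\quad
\lambda A_hV_h-\eta\lambda^{-1}A_h^{-\top}\nabla_{V_h}\mathcal L_\pi(\theta).$$
Their product is $\eta\lambda^2\Gamma_hA_h^\top A_hV_h+O(1)$ as $\lambda\to\infty$.

The last MLP has bounded output because $\nu$ is bounded. The updated final stream $u_i^+$, which does not depend on $\mu$, thus satisfies
$$Ru_i^+=\eta\lambda^2\sum_hF_hA_h^\top A_hz_{h,i}+O(1)=\eta\lambda^2t_i+O(1).$$
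Fix $\lambda$ so large that each $Ru_i^+$ has its unique maximum at $y_i$. The same holds for its positive multiple $R\nu(u_i^+)$.

The same calculation for $(W,\kappa)$ shows that the updated product $W\operatorname{diag}(\kappa)$ is $\eta\mu^2R+O(1)$ as $\mu\to\infty$. The logits are then $\eta\mu^2R\nu(u_i^+)+O(1)$, so every $\ell_i$ tends to zero. ∎

This condition can be checked for a given release with one gradient evaluation, one further pass over the prompts, and a rank computation.

### 3.1 The rank is maximal almost everywhere

All operations in the model are analytic, so $\mathcal M$ is analytic in $\theta$. We need just one parameter vector where its rank is maximal. Let $v_i$ be the stream entering the last block at the last position of $x_i$. Let $\bar\nu_i$ be the mean of $\nu$ of that incoming stream over all positions of $x_i$.

**Lemma 3.3 (Independent prompt features).** If $N\le d$, there are parameters for the embedding and the first $L-1$ blocks, indexed by $\rho>0$, with the following property. As $\rho\to0$, each $v_i\to0$, and both
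$$\rho^{-1}[\nu(v_1)\cdots\nu(v_N)]\quad\text{and}\quad\rho^{-1}[\bar\nu_1\cdots\bar\nu_N]$$
converge to matrices of rank $N$.

*Proof.* We first recall an argument of Leshno et al. (1993). For distinct reals $\xi_1,\dots,\xi_n$, the vectors $(\sigma(\alpha\xi_j+\beta))_j$ span $\mathbb R^n$. Indeed, suppose $\sum_jc_j\sigma(\alpha\xi_j+\beta)=0$ for all $\alpha,\beta$. Differentiating $l$ times at $\alpha=0$ gives $\sigma^{(l)}(\beta)\sum_jc_j\xi_j^l=0$. No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant gives $c=0$.

Suppose for now that sublayers read the stream without normalization. Set queries and keys to zero, so attention takes running averages. Let the embedding store three coordinates: the constant $1$, an integer token index, and an indicator of the start token. The constant supplies MLP biases, and lets $W_3$ reduce a gated MLP to an ungated one.

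The first attention sublayer adds half the averaged indicator to the token index $a_t$ at position $t$. The result $\xi_t=a_t+1/(2t)$ determines $(a_t,t)$. The first MLP writes $\sigma(\alpha\xi_t+\beta)$ into a fourth coordinate. The second attention sublayer writes its running average $\chi$ into a fifth. Distinct prefixes give distinct uniform measures on $\{\xi_1,\dots,\xi_t\}$. By the spanning property and analyticity, we can choose $(\alpha,\beta)$ so that $\chi$ separates all prefixes of the $N$ prompts.

Neurons $\sigma(\alpha'\chi+\beta')$ in the second MLP therefore span all functions on these prefixes. Consider two linear maps from such functions to $\mathbb R^N$: evaluation at each prompt, and averaging along each prompt. The first is clearly onto. So is the second, because the indicators of the prompts, ordered by length, have a triangular image with nonzero diagonal.

By analyticity, some $N$ neurons have invertible image matrices $\Psi,\Psi'$ under both maps. The last-position streams and the mean streams then have the forms $C+W_2\Psi$ and $C'+W_2\Psi'$, where $W_2\in\mathbb R^{d\times N}$ is free. A generic $W_2$ gives both rank $N$. Let any remaining blocks before the last output zero.

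To restore normalization, multiply the embedding and all sublayer output matrices by $\rho$, and set all gains to $\sqrt{\varepsilon_0}/\rho$. We have $(\sqrt{\varepsilon_0}/\rho)\nu(\rho u)\to u$ locally uniformly. Hence the stream divided by $\rho$ converges to the stream just constructed, and the claims follow. ∎

**Proposition 3.4 (Generic maximal rank).** For every $\eta>0$, if $N\le H(r-m)$, then $\operatorname{rank}\mathcal M(\theta)=Hm+N$ for almost every $\theta$.

*Proof.* In the last attention sublayer, set queries and keys to zero. Their gradients vanish, so attention remains uniform after the update. Write $\zeta$ for this sublayer's gain, $U=[U_1\cdots U_H]$, and $V$ for the vertical stack of the $V_h$. Its last-position output is $UV(\zeta\odot\bar\nu_i)$. Let $c_i$ be the gradient of $-\pi_i\ell_i$ with respect to this output, and put
$$\Xi=\sum_ic_i\bar\nu_i^\top.$$

Let $\omega$ collect the parameters outside this sublayer. At $\zeta=0$ the sublayer outputs zero on every input. There $R$, $\Xi$, and the post-update means $\bar\nu_i^+$ are analytic functions of $\omega$ alone. Below, these symbols denote their values at $\zeta=0$.

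*Step 1: $R\Xi$ has rank $m$ for some $\omega$.* Use Lemma 3.3, set the last MLP to zero, and take $\kappa=\mathbf 1$. Write $\mathsf N=[\nu(v_1)\cdots\nu(v_N)]$, which has rank $N$ for small $\rho$. For any $Q=[q_1\cdots q_N]$, the readout $W=Q\mathsf N^\dagger$ produces logits $q_i$. Then $S=[s_1\cdots s_N]$ depends only on $Q$, and
$$R=S\mathsf N^\top,\qquad c_i=D\nu(v_i)^\top W^\top s_i.$$
As $\rho\to0$, we have $\|W\|\|\mathsf N\|=O(1)$ and $D\nu(v_i)\to\varepsilon_0^{-1/2}I$. Hence
$$R[c_1\cdots c_N]\to\varepsilon_0^{-1/2}SQ^\top S.$$
The $\bar\nu_i$ are independent, so $R\Xi$ has the same rank as $R[c_1\cdots c_N]$. It remains to find $Q$ with $\operatorname{rank}(SQ^\top S)=m$.

Order the examples so that $1,\dots,m$ are in the batch. For $j=1,\dots,m$, choose a class
$$a_j\notin\{a_1,\dots,a_{j-1},y_j,\dots,y_m\}.$$
This is possible because at most $m\le k-1$ classes are excluded. Set $q_i=te_{a_i}$ for $i\le m$ and $q_i=te_{y_i}$ for $i>m$. As $t\to\infty$, $S$ tends to $[S_0\ \ 0]$, where $S_0$ has columns $\pi_i(e_{y_i}-e_{a_i})$. With $E=[e_{a_1}\cdots e_{a_m}]$,
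$$t^{-1}SQ^\top S\to S_0E^\top[S_0\ \ 0].$$
The matrix $E^\top S_0$ is lower triangular with diagonal entries $-\pi_i\ne0$. So $S_0$ is injective and the limit has rank $m$. Take $t$ large and then $\rho$ small.

*Step 2: choice of $\omega$.* Permuting the stream coordinates throughout the model permutes the columns of $R\Xi$. By Step 1, any prescribed $m$ columns are therefore independent for some $\omega$.

The $\bar\nu_i^+$ are also independent for some $\omega$. To see this, use Lemma 3.3 with $W=0$. All gradients other than that of $W$ then vanish, so $\bar\nu_i^+=\bar\nu_i$.

By analyticity, fix $\omega$ such that the $\bar\nu_i^+$ are independent and every $m$ columns of $R\Xi$ are independent. In particular, no column of $\Xi$ is zero.

*Step 3: choice of $U,V,\zeta$.* Define
$$w_i=\eta\operatorname{diag}\big(\|\Xi e_1\|^2,\dots,\|\Xi e_d\|^2\big)\,\bar\nu_i^+.$$
These vectors are independent. Since $N+m\le d$, there is a set $J=\{j_1,\dots,j_m\}$ such that the $w_i$ and $e_{j_l}$ are jointly independent. Choose an invertible $V$ that

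- sends $e_{j_l}$ to $(e_l,\dots,e_l)\in(\mathbb R^r)^H$, and
- sends the $w_i$ to distinct coordinate vectors among the last $r-m$ coordinates of the heads.

Such a $V$ exists because $N\le H(r-m)$ and the prescribed images are independent. Set $U=\Xi V^{-1}$ and $\zeta=\delta\mathbf 1_J$.

At $\delta=0$,
$$-\partial\mathcal L_\pi/\partial\zeta_j=\langle UVe_j,\Xi e_j\rangle=\|\Xi e_j\|^2.$$
For every $\delta$ we have $\Gamma_h=\sum_ic_i(\zeta\odot\bar\nu_i)^\top V_h^\top$, with $c_i$ evaluated at that $\delta$. By continuity, as $\delta\to0$,
$$z_i\to Vw_i,\qquad\delta^{-1}F_h\to R\Xi\operatorname{diag}(\mathbf 1_J)V_h^\top.$$
The columns of $R\Xi$ indexed by $J$ are independent, so the rows of the last matrix span $V_h\mathbb R^J=\operatorname{span}(e_1,\dots,e_m)$. The limits of the $z_i$ supply $N$ further coordinate vectors. Thus $\mathcal M$ has rank $Hm+N$ for small $\delta>0$, and analyticity finishes the proof. ∎

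### 3.2 The ceiling equals one

**Theorem 3.5 (One-step recovery on almost every orbit).** Fix an architecture, a labeled dataset and a first batch as in §2, with $N\le H(r-m)$. Fix any $\eta>0$. For all $\theta$ outside a Lebesgue-null set,
$$\tau_G^\epsilon(\theta)=1\qquad\text{for every }0<\epsilon<\mathcal L(\theta).$$

*Proof.* Propositions 3.2 and 3.4 give the upper bound. Every point of the orbit has loss $\mathcal L(\theta)>\epsilon$, so at least one update is needed. ∎

The size condition holds whenever $N\le H(r-k+1)$. It also holds whenever $N\le d/(H+1)$, however large $k$ is, so the theorem covers next-token loss over a full vocabulary. There are only countably many datasets, so at a given step size one null set serves for all full-batch attacks within these limits.

**Corollary 3.6 (No invariant certificate).** Take $\theta$ and $\epsilon$ as in Theorem 3.5. Every certificate that is valid on the orbit of $\theta$ and based on a $G$-invariant statistic has $B(\gamma(\theta))\le1$. If the attacker may apply an element of $G$ before training, the same holds for every statistic.

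*Proof.* In the first case, apply the certificate at the fast representative. In the second, the attacker moves to that representative. ∎

The first case includes label–representation MI at every layer, every probe of the residual stream, and every black-box evaluation, whatever values they take. The second also includes tangent-kernel and Fisher statistics. We next ask whether training can lead into the exceptional null set.

## 4 Trained Releases and Training-Data Filtering

The following argument is due to Nikolaou et al. (2025). We check it for the present architecture.

**Lemma 4.1 (Training preserves a density).** Start from random weights with a density. Apply finitely many gradient steps to objectives that are real-analytic functions of the logits on finitely many prompts. If the objectives and step sizes are independent of the initialization, the resulting weights have a density.

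*Proof.* Condition on the objectives and step sizes. Each of $W$, $\kappa$ and the final stream vanishes at $\theta=0$, so the logits are $O(\|\theta\|^3)$. Each objective therefore has zero Hessian at $0$, and each update map has Jacobian determinant $1$ there. By analyticity the map is a local diffeomorphism off a closed null set. Covering the complement by countably many charts shows that preimages of null sets are null. ∎

Theorem 3.5 thus holds almost surely after SGD pretraining and logit-based unlearning of this kind. The fast copy, however, depends on the attack dataset, so it could carry information about that dataset. This dependence can be removed.

**Corollary 4.2 (Recovery at zero weight–data information).** Let $P_H$ be supported on $N$ distinct prompts, each with one label, where $N\le H(r-\min\{N,k-1\})$. Let $\mathcal D_H\sim P_H^n$. Let $\Theta$ have a density and be independent of $\mathcal D_H$, as under complete filtering.

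For all $\eta,\epsilon>0$ there is a release $\Theta'$ on the orbit of $\Theta$ such that $I(\mathcal D_H;\Theta')=0$ and full-batch gradient descent on $\mathcal D_H$ satisfies
$$\Pr[\tau^\epsilon(\Theta')\le1]\to1\qquad(n\to\infty).$$

*Proof.* Let $\pi$ be the probability vector of $P_H$. Consider the set of $g$ for which the $\pi$-weighted update from $T_g\Theta$ makes all $N$ losses smaller than $\epsilon$. It is open, and by Propositions 3.2 and 3.4 it is almost surely nonempty. Let $g(\Theta)$ be its first member in a fixed dense sequence in $G$. Then $\Theta'=T_{g(\Theta)}\Theta$ is a measurable function of $\Theta$, so it is independent of $\mathcal D_H$.

The update on $\mathcal D_H$ replaces $\pi$ by the empirical frequencies, which converge to $\pi$. The post-update losses are continuous in these weights. The success probability given $\Theta$ therefore tends to one almost surely, and bounded convergence applies. ∎

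Here the representative depends on the task distribution but not on the sample. We now turn to releases whose output carries no label information, and to the role of the dataset size.

## 5 Capability Removal and a Sharp Recovery Threshold

Consider a multi-head version of the factorized readout in Rosati et al. (2026a):
$$Z(x)=\sum_{h=1}^Hu_h^\top V_h\phi_h(x),\qquad u_h\in\mathbb R^r,\quad V_h\in\mathbb R^{r\times p}.$$
The features $\phi_h$ are frozen, and both factors are trained. The release $u=0$ has $I(Y;Z)=0$. The group $G=\mathrm{GL}_r^H$ acts by $(u_h,V_h)\mapsto(A_h^{-\top}u_h,A_hV_h)$. It preserves $w_h=V_h^\top u_h$ and the row space $\mathcal V_h$ of $V_h$.

Labels are $\pm1$, the loss is logistic, and updates use the full batch. The dataset enters through the matrices $\Phi_h=[y_i\phi_h(x_i)]_{i\le N}$, whose vertical stack we call $\Phi$. The margins are $M=\sum_h\Phi_h^\top w_h$, and
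$$-\nabla_{w_h}\mathcal L=\Phi_hs,\qquad s_i=\frac1{N(1+e^{M_i})}\in(0,1/N).$$

Call an update *coordinatewise* if it adds $\psi(-\nabla\mathcal L)$ entrywise, where $\psi$ is odd, nondecreasing, and positive on $(0,\infty)$. The first steps of gradient descent, Adam and sign descent have this form.

**Theorem 5.1 (Sharp threshold).** Let $H\ge2$ and $N^\star=H(r-1)+1$. Fix any release $\theta$ in which every $V_h$ has rank $r$.

**(a)** If $N\le N^\star$, then for almost every $\Phi$, every attack with a coordinatewise first update has $\tau_G^\epsilon(\theta)=1$ for all $0<\epsilon<\mathcal L(\theta)$.

**(b)** If $N>N^\star$, fix any $\eta>0$, integer $T\ge1$, and $0<\epsilon<(\log2)/N$. There is a nonempty open set of $\Phi$ on which $\inf\mathcal L=0$, yet gradient descent with step size $\eta$ has $\tau_G^\epsilon(\theta)>T$.

*Proof of (a).* Put $Z_h=V_h\Phi_h$, and consider the linear map
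$$(a_1,\dots,a_H)\mapsto\Big(\sum_hZ_h^\top a_h,\ (a_h^\top Z_hs)_{h\le H}\Big)\in\mathbb R^{N+H}.$$
Its range lies in the hyperplane $\{(t,c):t^\top s=\sum_hc_h\}$.

Since each $V_h$ is onto, the $Z_h$ can be prescribed freely. Let their first stacked column be $(e_1,\dots,e_1)$. Let the other $N-1\le H(r-1)$ columns be distinct coordinate vectors outside the heads' first coordinates. Because $s_1>0$, the map then has rank $N+H-1$. By analyticity, its range is the whole hyperplane for almost every $\Phi$. We may therefore solve
$$\sum_hZ_h^\top a_h=Hs/\|s\|^2,\qquad a_h^\top Z_hs=1\quad(h\le H).$$

Let $A_h$ have first row $a_h^\top$, with its other rows a basis of $(Z_hs)^\perp$. It is invertible, and $A_hZ_hs=e_1$. At the representative given by $\lambda A_h$, the negative gradient of the first factor is $\lambda e_1$, and that of the second is $O(1/\lambda)$. Hence
$$u_h^+=\psi(\lambda)e_1+O(1/\lambda),\qquad V_h^+=\lambda A_hV_h+O(1).$$
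The new margins, divided by $\lambda\psi(\lambda)$, converge to the positive vector $Hs/\|s\|^2$. Since $\lambda\psi(\lambda)\to\infty$, the loss tends to zero. ∎

*Proof of (b).* Choose an orthonormal basis $e_{h,1},\dots,e_{h,r}$ of each $\mathcal V_h$, viewed inside $\mathcal V=\bigoplus_h\mathcal V_h$. Let $\Psi^0$ have the following $N$ columns:

- the $H(r-1)$ vectors $e_{h,j}$ with $j\ge2$;
- the vector $-\frac1{6T}\sum_{h,j}e_{h,j}$;
- $N-N^\star$ copies of $\sum_he_{h,1}$.

For every $\hat s\in[1/(3N),T/N]^N$,
$$\langle e_{h,1},\Psi_h^0\hat s\rangle\ge\frac1{3N}-\frac1{6N}>0.\tag{1}$$
For such $\hat s$ we claim
$$w\in\mathcal V,\quad\Psi^{0\top}w\ge0,\quad\langle w_h,\Psi_h^0\hat s\rangle\ge0\ \text{for all }h\quad\Longrightarrow\quad w=0.\tag{2}$$
A strictly positive combination of the columns vanishes, so $\Psi^{0\top}w=0$. Thus $w_h=\omega_he_{h,1}$ with $\sum_h\omega_h=0$. By (1), each $\omega_h\ge0$. This proves (2).

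We now show that $\tau_G^\epsilon>T$ whenever $\Phi=\rho\Psi$, with $\rho>0$ small and $\Psi$ close to $\Psi^0$. Otherwise there is a sequence with $\rho\to0$ and $\Psi\to\Psi^0$ along which some representative reaches loss at most $\epsilon$ at a time $t\le T$. Superscripts in parentheses denote time.

Each example then has loss at most $N\epsilon<\log2$, so all margins exceed a positive constant. Since $\rho\to0$, this forces $\|w^{(t)}\|\to\infty$. As $w^{(0)}$ is fixed, eventually $t\ge1$. Also $s^{(0)}\to\mathbf 1/(2N)$. Pass to a subsequence on which $t$ is constant and
$$\sum_{j<t}s^{(j)}\to\hat s\in[1/(3N),T/N]^N,\qquad w^{(t)}/\|w^{(t)}\|\to\hat w.$$
Then $\|\hat w\|=1$ and $\Psi^{0\top}\hat w\ge0$. We verify the other two hypotheses of (2), with no bound on the representatives.

Fix a head, and write $(u,V)$ for its initial factors. Step $j$ multiplies $[u\ \ V]$ on the right by
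$$\begin{pmatrix}1&\eta g_j^\top\\\eta g_j&I\end{pmatrix},\qquad g_j=\rho\Psi_hs^{(j)}=O(\rho).$$
Write the product of the $t$ matrices as $\begin{pmatrix}\alpha&c^\top\\a&D\end{pmatrix}$. Then $\alpha\to1$ and $D\to I$. Both $a/(\eta\rho)$ and $c/(\eta\rho)$ tend to $q=\Psi_h^0\hat s\in\mathcal V_h$, which is nonzero by (1). The factors at time $t$ are
$$u^{(t)}=\alpha u+Va,\qquad V^{(t)}=uc^\top+VD.$$
Put $\beta=c^\top D^{-1}a$, so that $\beta/(\eta\rho)^2\to\|q\|^2>0$. Then
$$\langle w_h^{(t)},D^{-1}a\rangle=\langle\alpha u+Va,\ \beta u+Va\rangle
=\alpha\beta\|u\|^2+\|Va\|^2+(\alpha+\beta)\langle w_h^{(0)},a\rangle.$$
Divide by $\eta\rho\|w^{(t)}\|$. The left side tends to $\langle\hat w_h,q\rangle$. The last term tends to zero, and the other two are eventually nonnegative. Hence $\langle\hat w_h,q\rangle\ge0$, and $\rho\|u\|^2=O(\|w^{(t)}\|)$.

Next,
$$D^{-\top}w_h^{(t)}=\big(\alpha\|u\|^2+\langle w_h^{(0)},a\rangle\big)D^{-\top}c+V^\top u^{(t)}.$$
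The last term lies in $\mathcal V_h$. After division by $\|w^{(t)}\|$, the first is a bounded multiple of $D^{-\top}c/(\eta\rho)$, which tends to $q\in\mathcal V_h$. Thus $\hat w_h\in\mathcal V_h$. Now (2) gives $\hat w=0$, a contradiction.

Finally, $\Psi^0$ has $N^\star+1\le Hr$ distinct columns. An arbitrarily small perturbation within $\mathcal V$, keeping the copies equal, makes them independent. Some $w\in\mathcal V$ then has all margins positive, and this persists on an open neighborhood. Every multiple of $w$ is realizable by the model, so $\inf\mathcal L=0$ there. ∎

Part (b) is a resistance certificate that survives all preprocessing by $G$. Small features alone do not explain it, since part (a) holds for almost all features at every scale. A count of the same form as $N^\star$ occurs in the memorization bound of Mahdavi et al. (2024), where the attention weights are chosen freely and no training dynamics are involved.

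**Corollary 5.2 (Both information quantities zero).** Fix a release with $u=0$ and each $V_h$ of rank $r$. Let $P_H$ be supported on $N\le N^\star$ labeled points, and let $\mathcal D_H\sim P_H^n$. For almost every $\Phi$, every continuous coordinatewise rule and every $\epsilon>0$, some representative has
$$I(Y;Z)=I(\mathcal D_H;\Theta')=0$$
and recovers in one step with probability tending to one as $n\to\infty$. If $N\le r$, then for each $n$ a single representative works for every draw and every labeling of the points.

*Proof.* Part (a) holds with the probabilities of $P_H$ in place of $1/N$, by the same proof. The resulting representative is deterministic and has $Z=0$, so both information quantities vanish. Continuity in the empirical frequencies $\hat\pi$ gives recovery, as in Corollary 4.2.

If $N\le r$, the vectors $V_1\phi_1(x_i)$ are independent for almost every $\Phi$. Choose an invertible $A_1$ that sends them to $\lambda e_i$, and leave the other heads unchanged. Since $u=0$, the first update does not move any $V_h$. A sampled point has $\hat\pi_i\ge1/n$, and its new margin is $\lambda\psi(\lambda\hat\pi_i/2)+O(1)$. This tends to infinity with $\lambda$, uniformly over draws and labelings. ∎

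## 6 Discussion

Theorem 3.5 shows that restricting attention to deep models, or replacing MI by a richer invariant, does not repair certification on datasets of the size it covers. A useful guarantee there must restrict the symmetries available or account for their cost.

The theorem concerns certificates in exact arithmetic. The fast representative is computed from the task, and we do not bound its condition number. It need not be usable in low precision, and the updated model's behavior is controlled only on the listed prompts. The result therefore does not show that filtering is useless in practice.

The Transformer proof assumes RMS normalization without biases, an untied readout, separate value matrices for the heads, and a plain first gradient step on a fixed batch. Adam, zero label–representation MI, and sharpness of the threshold are established only for the readout model of §5. Whether full Transformers admit orbit-wide lower bounds on learnable datasets much larger than their width remains open.

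## 7 Conclusion

For almost every Transformer of the form studied here, the orbit ceiling equals one on arbitrarily labeled datasets of up to $H(r-k+1)$ prompts, so no invariant statistic gives a nontrivial certificate. For binary multi-head readouts, generic one-step recovery holds up to exactly $H(r-1)+1$ examples. One more example is enough for arbitrarily large lower bounds over the whole orbit.
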